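# Delay-Independent Distributed Optimization with Nonconvex Agents: Smooth Dynamics and a Convexity Threshold for Linear Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how much convexity a distributed algorithm with fixed gains needs in order to converge exactly under all constant communication delays. First, we give a smooth algorithm for problems with convex local constraints and possibly nonconvex local objectives with bounded Hessians. With gradients relayed along a rooted spanning tree, it converges for all heterogeneous constant delays when only the sum of the objectives is convex. With purely local gradients, it converges on any connected undirected graph if the sum is strongly convex and the coupling gain exceeds a delay-independent bound. Then we prove a converse in dimension at least three, for well-posed linear time-invariant algorithms that act coordinatewise and evaluate one gradient per agent. If such an algorithm solves two specific quadratic problems for all delays and initial data, it has a periodic orbit on a third problem that satisfies the Polyak–Łojasiewicz inequality. Consequently, such an algorithm can handle all delays and all sums with curvature at least $-\rho$, where $\rho\ge0$, if and only if $\rho=0$.

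## I. Introduction

Agents that cooperate to minimize a sum of private objectives seldom know how long their messages travel. Passivity offers a way to dispense with this knowledge. In [1], the scattering transformation [2] was shown to give exact convergence under unknown constant delays. The work [3] combined it with squared multipliers [4] and phase lead compensation [5], which admits inequality constraints under heterogeneous delays and removes strict convexity. These results need every local objective to be convex, since this is what makes each agent passive.

The optimization problem, however, involves only the sum of the objectives. An agent that pays for its share of a congested resource, for example, has an indefinite cost even though the total cost is convex. Convex sums of nonconvex functions are treated without delays in [6], [7]. The method in [8] allows nonconvexity and delays, but its step size depends on a delay bound. Delay-independent step sizes are obtained in [9] for master–worker networks and in [10] for inexact methods on general graphs, in both cases with convex agents. We are not aware of an exact method with fixed delay-independent gains that admits nonconvex agents, or of a result showing where such methods must fail.

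In this work, we address both questions for constant delays. Theorem 1 shows that convexity of the sum suffices when the local Hessians are bounded and gradients are relayed along a rooted tree. Theorem 2 removes the root and the tree when the sum is strongly convex, and Theorem 3 shows that its gain condition has the right dependence on the curvatures on every graph with a cycle. Theorem 4 concerns linear time-invariant algorithms with any number of states and any message size. It shows that they cannot go on from convex sums to sums that satisfy the Polyak–Łojasiewicz inequality, even when the negative curvature is arbitrarily small.

## II. Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathrm{col}(\cdot)$ stacks vectors, $\mathbf 1$ is the vector of ones, $\otimes$ is the Kronecker product, and $\mathrm i=\sqrt{-1}$.

For a differentiable convex function $\phi$, the Bregman divergence $D_\phi(z,x):=\phi(z)-\phi(x)-\nabla\phi(x)^T(z-x)$ is nonnegative. Direct expansion gives the three-point identity [11]
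$$
(x-z)^T\big(\nabla\phi(x)-\nabla\phi(x')\big)=D_\phi(z,x)-D_\phi(z,x')+D_\phi(x,x'). \tag{1}
$$
A function $f$ satisfies the *Polyak–Łojasiewicz (PL) inequality* if $\|\nabla f\|^2\ge c\,(f-\min f)$ for some $c>0$. For smooth $f$, this implies linear convergence of gradient descent [12].

The communication graph has node set $\mathcal N=\{1,\dots,N\}$, and $\mathcal N_i$ is the set of neighbors of $i$. A sum over $(i,j)$ runs over all ordered pairs of neighbors. In a rooted tree, $\pi(i)$ is the parent of $i$.

A system is *passive* if it has a nonnegative storage functional whose time derivative is at most the inner product of its input and output.

We also use *Hurwitz's theorem*. If holomorphic functions converge locally uniformly on a domain to a limit that is not identically zero, then each zero of the limit is a limit of their zeros.

## III. Passivity-Based Algorithm with Nonconvex Agents

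Consider the problem
$$
\min_{z\in\mathbb R^n} f(z):=\sum_{i\in\mathcal N}f_i(z),\quad\text{s.t. } g_i(z)\le0,\ h_i(z)=0,\ i\in\mathcal N. \tag{2}
$$
We write one constraint of each type per agent. The proofs are the same for any finite number, including none.

**Assumption 1.** The functions $f_i$ and $g_i$ are twice continuously differentiable, $\|\nabla^2f_i\|\le L$, $g_i$ is convex, and $h_i$ is affine. There is a KKT point, that is, a feasible $z^*$ and multipliers $y_i^*\ge0$, $\mu_i^*$ with $y_i^*g_i(z^*)=0$ and
$$\nabla f(z^*)+\sum_i\big(y_i^*\nabla g_i(z^*)+\mu_i^*\nabla h_i\big)=0.$$

**Assumption 2.** The graph is undirected and connected, and $N\ge2$. The delay from agent $i$ to its neighbor $j$ is an unknown constant $T_{ij}\ge0$.

No $f_i$ is assumed to be convex.

### A. Algorithm and Energy Balance

Agent $i$ keeps a state $w_{ij}\in\mathbb R^n$ for each neighbor $j$. It sends to $j$ both its estimate $x_i$ and the scattering variable $b_{ij}:=2x_i-w_{ij}$. With a gain $a>0$ and $d_{ij}(t):=x_j(t-T_{ji})-x_i(t)$, the dynamics is
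$$
\begin{aligned}
\dot x_i&=-v_i-\lambda_i^2\nabla g_i(x_i)-\mu_i\nabla h_i+a\sum_{j\in\mathcal N_i}(d_{ij}+w_{ij}-x_i),\\
\dot w_{ij}&=b_{ji}(t-T_{ji})-w_{ij},\\
\dot\lambda_i&=2\lambda_ig_i(x_i),\qquad \dot\mu_i=h_i(x_i).
\end{aligned}\tag{3}
$$
The gradient signal $v_i$ is specified below. We require $\lambda_i(0)>0$ and write $y_i:=\lambda_i^2$, so that $\dot y_i=4y_ig_i(x_i)$ and $y_i$ stays positive. The other initial states are arbitrary, and the messages initially in transit are arbitrary bounded piecewise continuous functions.

The multipliers are those of [3], [4]. The equation for $w_{ij}$ is a wave filter [13], and a continuous-time counterpart of the edge update in relaxed ADMM [14]. Its damping takes the place of phase lead compensation. The coupling $d_{ij}$, familiar from output synchronization [15], bypasses the scattering transformation.

Call constants $(\hat z,\hat v_i,\hat y_i,\hat\mu_i,\hat w_{ij})$ with $\hat y_i\ge0$ a *steady state* if
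$$
\begin{gathered}
h_i(\hat z)=0,\qquad \hat y_ig_i(\hat z)=0,\qquad \hat w_{ij}+\hat w_{ji}=2\hat z,\\
\hat v_i+\hat y_i\nabla g_i(\hat z)+\hat\mu_i\nabla h_i=a\sum_{j\in\mathcal N_i}(\hat w_{ij}-\hat z).
\end{gathered}\tag{4}
$$
The vectors $\hat w_{ij}-\hat z$ form an antisymmetric flow on a connected graph. Hence suitable $\hat w_{ij}$ exist exactly when the left-hand sides of the last equation sum to zero. If $\sum_i\hat v_i=\nabla f(\hat z)$, every KKT point therefore gives a steady state, and a steady state is a KKT point exactly when all $g_i(\hat z)\le0$.

Let a bar denote the deviation from a given steady state. Put $S_i:=\frac14\big(y_i-\hat y_i-\hat y_i\ln(y_i/\hat y_i)\big)\ge0$, read as $y_i/4$ when $\hat y_i=0$, and define
$$
V_0:=\sum_i\Big(\tfrac12\|\bar x_i\|^2+\tfrac12\bar\mu_i^2+S_i\Big)+\frac a4\sum_{(i,j)}\Big(\|\bar w_{ij}\|^2+\int_{t-T_{ij}}^t\big(2\|\bar x_i\|^2+\|\bar b_{ij}\|^2\big)d\tau\Big).
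$$
At negative times, the integrand is evaluated on the messages initially in the link.

**Lemma 1.** *Under Assumptions 1 and 2, for every steady state and every input $v$, system (3) satisfies*
$$
\dot V_0\le-\sum_i\bar x_i^T\bar v_i+\sum_iy_ig_i(\hat z)-\mathcal D,\qquad \mathcal D:=\frac a4\sum_{(i,j)}\big(2\|d_{ij}\|^2+\|\dot w_{ij}\|^2\big). \tag{5}
$$

*Proof.* The communication terms obey
$$
\begin{aligned}
2\bar x_i^Td_{ij}&=\|\bar x_j(t-T_{ji})\|^2-\|\bar x_i\|^2-\|d_{ij}\|^2,\\
4\bar x_i^T(\bar w_{ij}-\bar x_i)&=\|\bar w_{ij}\|^2-\|\bar b_{ij}\|^2,\\
2\bar w_{ij}^T\dot w_{ij}&=\|\bar b_{ji}(t-T_{ji})\|^2-\|\bar w_{ij}\|^2-\|\dot w_{ij}\|^2.
\end{aligned}
$$
Together with the derivatives of the integrals, they contribute $-\mathcal D$. The terms containing $\bar\mu_i$ cancel because $h_i(x_i)=\nabla h_i^T\bar x_i$. Since $\dot S_i=\bar y_ig_i(x_i)$, the inequality constraint contributes
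$$
y_i\big[g_i(x_i)-\nabla g_i(x_i)^T\bar x_i\big]-\hat y_i\big[g_i(x_i)-\nabla g_i(\hat z)^T\bar x_i\big].
$$
By convexity of $g_i$, this is at most $(y_i-\hat y_i)g_i(\hat z)=y_ig_i(\hat z)$. ∎

### B. Convergence Under a Convex Sum

Partition the agents into connected clusters $\mathcal C$ such that each $f_{\mathcal C}:=\sum_{i\in\mathcal C}f_i$ is convex. If $f$ is convex, the single cluster $\mathcal N$ is always admissible. In each cluster, choose a spanning tree with root $r$ and set
$$
\begin{aligned}
\xi_r&=x_r,\qquad \xi_i(t)=\xi_{\pi(i)}(t-T_{\pi(i)i})\quad(i\ne r),\\
u_i(t)&=L\xi_i-\nabla f_i(\xi_i)+\sum_{j:\,\pi(j)=i}u_j(t-T_{ji}),\\
v_r&=|\mathcal C|Lx_r-u_r,\qquad v_i=0\quad(i\ne r).
\end{aligned}\tag{6}
$$
This adds one vector to each message on a tree link. For a cluster with one agent, it reduces to $v_i=\nabla f_i(x_i)$.

Let $\phi_i(z):=\frac L2\|z\|^2-f_i(z)$, which is convex, and let $\tau_i$ be the round-trip delay between $r$ and $i$ in the tree. Extending $x_r$ constantly to negative times, we have
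$$
v_r=\sum_{i\in\mathcal C}\big[Lx_r(t)-\nabla\phi_i(x_r(t-\tau_i))\big]+e_r(t). \tag{7}
$$
The term $e_r$ is bounded, depends only on the initial data, and vanishes for $t\ge\max_i\tau_i$. The sum in (7) is the aggregated surrogate gradient used in [9], [16]. The next lemma shows that it is passive for all constant delays as soon as $f_{\mathcal C}$ is convex.

**Lemma 2.** *Let $\hat z\in\mathbb R^n$ and $\hat v_r=\nabla f_{\mathcal C}(\hat z)$. The functional*
$$S_{\mathcal C}:=\sum_{i\in\mathcal C}\int_{t-\tau_i}^tD_{\phi_i}(\hat z,x_r(\tau))\,d\tau\ge0$$
*satisfies $\dot S_{\mathcal C}\le\bar x_r^T(\bar v_r-e_r)$.*

*Proof.* By (7),
$$v_r-e_r=\nabla f_{\mathcal C}(x_r)+\sum_{i\in\mathcal C}\big[\nabla\phi_i(x_r)-\nabla\phi_i(x_r(t-\tau_i))\big].$$
Identity (1) then gives
$$
\bar x_r^T(\bar v_r-e_r)=\bar x_r^T\big(\nabla f_{\mathcal C}(x_r)-\nabla f_{\mathcal C}(\hat z)\big)+\dot S_{\mathcal C}+\sum_{i\in\mathcal C}D_{\phi_i}\big(x_r,x_r(t-\tau_i)\big).
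$$
The first and last terms on the right are nonnegative. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $f$ be convex, and take any partition as above. For every $a>0$ and all delays, the solution of (3), (6) with $\lambda_i(0)>0$ exists for all $t\ge0$, and all its states and messages converge. All $x_i$ and $\xi_i$ tend to one solution of (2), and $(\lambda_i^2,\mu_i)$ tend to associated KKT multipliers.*

*Proof.* We use steady states with $\hat v_r=\nabla f_{\mathcal C}(\hat z)$ at the roots and $\hat v_i=0$ elsewhere. For each of them, Lemmas 1 and 2 show that $V:=V_0+\sum_{\mathcal C}S_{\mathcal C}$ satisfies
$$
\dot V\le\sum_iy_ig_i(\hat z)-\mathcal D-\sum_r\bar x_r^Te_r. \tag{8}
$$

**Step 1: Limit points are steady states.** Take a KKT point as the reference. The first sum in (8) is then nonpositive. The last term is at most a constant times $\sqrt V$ and vanishes after a finite time. Hence the solution is global and bounded, and $\int_0^\infty\mathcal D\,dt<\infty$.

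The derivatives of the states are also bounded. By the Arzelà–Ascoli theorem, any sequence $t_k\to\infty$ has a subsequence along which the solutions shifted by $t_k$ converge locally uniformly. The limit is a bounded solution on $\mathbb R$ of (3), (7) with $e_r=0$ and $\mathcal D\equiv0$.

On this limit, every $w_{ij}$ is constant. So is every $b_{ij}$, and therefore so is $x_i=(b_{ij}+w_{ij})/2$. Since $d_{ij}=0$, all $x_i$ equal one vector $\hat z$. Boundedness on $\mathbb R$ now forces $h_i(\hat z)=0$ and $y_ig_i(\hat z)=0$. Thus the limit is a steady state.

**Step 2: Limit points are feasible.** The dynamics has infeasible steady states, so a separate argument is needed. Take a limit from Step 1 as the new reference, so that $V(t_k)\to0$. Suppose that $\mathcal K:=\{i:g_i(\hat z)>0\}$ is nonempty. Put $Y:=\sum_{i\in\mathcal K}y_i>0$. By (4), $Y(t_k)\to0$.

Choose $\delta>0$ such that $V\le\delta$ implies $g_i(x_i)\ge g_i(\hat z)/2$ for all $i\in\mathcal K$. After the $e_r$ have vanished, and while $V\le\delta$, inequality (8) gives
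$$
\dot Y\ge2\sum_{i\in\mathcal K}y_ig_i(\hat z)\ge\max\{2\dot V,\ cY\},\qquad c:=2\min_{i\in\mathcal K}g_i(\hat z)>0.
$$
For large $k$ we have $V(t_k)<\delta/2$ and $Y(t_k)<\delta$. From $t_k$ on, $V$ stays below $\delta$ as long as $Y\le\delta$, and meanwhile $Y$ grows exponentially. So there is $t_k'>t_k$ with $Y(t_k')=\delta$ and $V(t_k')\le\delta$. At these times,
$$\sum_{i\in\mathcal K}y_ig_i(x_i)\ge c\delta/4.$$
This contradicts Step 1 applied to the sequence $t_k'$.

**Step 3: Convergence.** The reference is therefore a KKT point, and it solves (2) because $f$ is convex. By (8), $V$ is eventually nonincreasing. Since $V(t_k)\to0$, we obtain $V\to0$. All states converge, and so do the messages. ∎

### C. Convergence with Local Gradients

We now discard the relay and take $v_i=\nabla f_i(x_i)$, so that no agent has a special role. Suppose that, for some $m>0$,
$$
(z-z^*)^T\big(\nabla f(z)-\nabla f(z^*)\big)\ge Nm\|z-z^*\|^2\quad\text{for all }z. \tag{9}
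$$
This holds if $f/N$ is $m$-strongly convex. Integrating (9) along rays from $z^*$ and using the KKT conditions shows that $z^*$ is the unique solution of (2).

The nonconvex agents now generate energy. The idea is to change the energy assigned to messages in transit, so that dissipation at other agents compensates for this however late the messages arrive.

**Theorem 2.** *Let Assumptions 1 and 2 and condition (9) hold, and let $a\ge2N^2L^2/m$. For all delays, the solution of (3) with $v_i=\nabla f_i(x_i)$ and $\lambda_i(0)>0$ is global and bounded, and $x_i\to z^*$ for every $i$. Moreover,*
$$\int_0^\infty\sum_i\|x_i-z^*\|^2dt\le C\big(1+\max T_{ij}\big),$$
*where $C$ depends on the problem, the graph, $a$, the initial states and a bound on the initial messages, but not on the delays.*

*Proof.* Take the KKT point as the reference, with $\hat v_i=\nabla f_i(z^*)$. Define
$$\psi_i(x):=\bar x^T\big(\nabla f_i(x)-\nabla f_i(z^*)\big),\qquad \psi:=\frac1N\sum_i\psi_i.$$
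By (9), $\psi(x)\ge m\|\bar x\|^2$.

For the analysis only, fix a spanning tree with root $r$. Let $\Psi_i$ be the sum of $\psi_l-\psi$ over the $n_i$ nodes $l$ in the subtree of $i$. It is a linear combination of $\psi_1,\dots,\psi_N$ whose coefficients have absolute sum $2n_i(N-n_i)/N\le N/2$. Consequently,
$$
|\Psi_i(x)|\le\tfrac{NL}2\|\bar x\|^2,\qquad|\Psi_i(x+d)-\Psi_i(x)|\le\tfrac{NL}2\big(2\|\bar x\|+\|d\|\big)\|d\|. \tag{10}
$$
Since $\Psi_r=0$ and $\psi_i-\psi=\Psi_i-\sum_{j:\pi(j)=i}\Psi_j$,
$$
\sum_i\psi_i(x_i)=\sum_i\psi(x_i)+\sum_{i\ne r}\big[\Psi_i(x_i)-\Psi_i(x_{\pi(i)})\big]. \tag{11}
$$

Consider the functional
$$
V:=V_0-\sum_{i\ne r}\int_{t-T_{\pi(i)i}}^t\Psi_i(x_{\pi(i)}(\tau))\,d\tau.
$$
We have $m\le L$, and so $a\ge NL$. By (10), the new integrals are dominated by those in $V_0$. Hence $V$ is at least the part of $V_0$ that contains no integrals. Combining (5) and (11) gives
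$$
\dot V\le-m\sum_i\|\bar x_i\|^2+\sum_{i\ne r}\big[\Psi_i(x_i+d_{i\pi(i)})-\Psi_i(x_i)\big]-\mathcal D.
$$
By (10) and Young's inequality, each bracket is at most
$$
\frac m2\|\bar x_i\|^2+\Big(\frac{N^2L^2}{2m}+\frac{NL}2\Big)\|d_{i\pi(i)}\|^2\le\frac m2\|\bar x_i\|^2+\frac a2\|d_{i\pi(i)}\|^2.
$$
Therefore $\dot V\le-\frac m2\sum_i\|\bar x_i\|^2$. The states are bounded, and the integral in the theorem is at most $2V(0)/m$, which has the stated form. Finally, each $\bar x_i$ is square integrable with a bounded derivative, so it tends to zero. ∎

**Remark 1.** Raising the gains in [3] would not give this result. Take two agents with $h_1(z)=z$, $f_1=\epsilon z^2$ and $f_2=-\epsilon z^2/2$, and any scattering parameter $\eta_0>\epsilon$. At zero frequency, the agents of [3] reflect the $x$-component of the scattering variable with factors $-1$ and $\varrho:=(\eta_0+\epsilon)/(\eta_0-\epsilon)>1$. For a long common delay $T$, Hurwitz's theorem gives a characteristic root $s$ with $e^{2sT}$ close to $-\varrho$, so $\operatorname{Re}s>0$.

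## IV. Limits of Delay-Independent Convergence

In this section the problems are unconstrained.

### A. Necessary Gain on Graphs with a Cycle

The gain in Theorem 2 grows like $L^2/m$. This order cannot be improved on any graph with a cycle. In particular, on such a graph no fixed gain makes (3) with local gradients work for all convex sums.

**Theorem 3.** *Let the graph in Assumption 2 contain a cycle, let $0<Nm\le L/2$, and let $0<a<L^2/(2N^2m)$. There are scalar quadratic objectives satisfying Assumption 1 and (9), and symmetric delays, for which (3) with $v_i=\nabla f_i(x_i)$ has a solution with unbounded $x$.*

*Proof.* Let the edge $\{1,2\}$ lie on a cycle. Take $f_i=\kappa_iz^2/2$ with $\kappa=(L,\,Nm-L,\,0,\dots,0)$. Let $F(s,\zeta)$ be the determinant of the linear system (3), with $d/dt$ replaced by $s$ and the delay on edge $e$ replaced by a factor $\zeta_e$.

Set $s=0$ and $\zeta_e=e^{-\sigma_e}$ with $\operatorname{Re}\sigma_e>0$. Eliminating $w$ gives $F(0,\zeta)=\prod_e(1-\zeta_e^2)\det B$, where
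$$
(Bx)_i=\kappa_ix_i+a\sum_{e=\{i,j\}}\Big(x_i-e^{-\sigma_e}x_j+\frac{x_i\cosh\sigma_e-x_j}{\sinh\sigma_e}\Big).
$$

Delete the edge $\{1,2\}$. In the remaining connected graph, let $R$ be the effective resistance between nodes 1 and 2, and let $\varphi$ be the potential with $\varphi_1=1$ and $\varphi_2=0$ that is harmonic at the other nodes. Give the deleted edge the weight $\beta_e=-1/R$ and all other edges the weight $\beta_e=1$. The resulting signed Laplacian $\Lambda_\beta$ has kernel $\operatorname{span}\{\mathbf 1,\varphi\}$. If $\Lambda$ is the unweighted Laplacian of the whole graph, the Dirichlet principle gives $1\le E:=\varphi^T\Lambda\varphi\le|\mathcal N_1|\le N$.

Put $1/\sigma_e=\gamma+\mathrm i\beta_e/\delta$ with $\operatorname{Re}\gamma>0$. As $\delta\downarrow0$,
$$
B=\operatorname{diag}(\kappa)+a(1+\gamma)\Lambda+(\mathrm ia/\delta)\Lambda_\beta+O(\delta).
$$
Hence $\delta^{N-2}\det B$ converges, locally uniformly in $\gamma$, to a nonzero multiple of the determinant of the first two terms compressed to $\operatorname{span}\{\mathbf 1,\varphi\}$. That determinant is
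$$
Nm\big(L+a(1+\gamma)E\big)-L^2.
$$
By the assumptions on $a$ and $m$, it vanishes at some $\gamma>0$. Apply Hurwitz's theorem in $\gamma$, first to fix a small $\delta$ and then to perturb $s$. We obtain $\omega>0$ and $\sigma_e$ with $\operatorname{Re}\sigma_e>0$ such that $F(\mathrm i\omega,(e^{-\sigma_e}))=0$.

For large $\tau$, choose delays $T_e=\tau\operatorname{Re}\sigma_e+O(1)$ with $\omega T_e\equiv\operatorname{Im}\sigma_e\pmod{2\pi}$. With $s=\mathrm i\omega+u/\tau$,
$$
F\big(s,(e^{-sT_e})\big)\to F\big(\mathrm i\omega,(e^{-u\operatorname{Re}\sigma_e-\mathrm i\operatorname{Im}\sigma_e})\big)\quad\text{as }\tau\to\infty,
$$
locally uniformly in $u$. The limit vanishes at $u=1$. As $u\to+\infty$ it tends to $F(\mathrm i\omega,0)$, which is nonzero because the system with $\zeta=0$ is triangular with real eigenvalues.

Thus for large $\tau$ there is a characteristic root with $\operatorname{Re}s>0$. Its mode has $x\ne0$, since otherwise $(s+1)^2=e^{-2sT_e}$ on some edge, which is impossible. ∎

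### B. Linear Network Algorithms

We next leave the particular dynamics (3). A *linear network algorithm* gives agent $i$ a state $\chi_i$, an estimate $x_i\in\mathbb R^n$ and messages $p_{ij}$, related by
$$
\mathrm{col}\big(\dot\chi_i,\ x_i,\ (p_{ij})_{j\in\mathcal N_i}\big)=(K_i\otimes I_n)\,\mathrm{col}\big(\chi_i,\ \nabla f_i(x_i),\ (p_{ji}(t-T_{ji}))_{j\in\mathcal N_i}\big). \tag{12}
$$
The real matrices $K_i$ have arbitrary finite sizes. They may depend on the whole graph and on the problem class, but not on the instance or the delays. Such models are standard for first-order methods without delays [17].

The algorithm *solves* a problem for given delays if, from all initial states and messages, solutions exist, all signals converge, and all $x_i$ tend to a common stationary point of $f$.

Take $n=1$, $\nabla f_i(x)=\kappa_ix$ and a common delay $T$. A signal $Xe^{st}$ satisfies (12) exactly when $M(s,e^{-sT};\kappa)X=0$, where $M(s,\zeta;\kappa)$ is a square polynomial matrix. Let $\Delta:=\det M$. The coefficient of $s^d$ in $\Delta$, where $d$ is the total number of states, is the determinant $\Delta_\infty(\zeta;\kappa)$ of the algebraic equations in (12).

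We call the algorithm *well posed at level $\ell$* if $\Delta_\infty\ne0$ for $|\zeta|\le1$ and $|\kappa_i|\le\ell$. This holds for small $\ell>0$ whenever the direct gain from received to sent messages has spectral radius less than one. It holds for every $\ell$ if, in addition, no gradient reaches an estimate without passing through an integrator.

The unconstrained algorithms of [1], [3] meet both conditions. So does (3), (6), with $\xi_i$ as the estimate, because its direct message gain is nilpotent.

### C. The Convexity Threshold

The obstruction is the following objective, which does not depend on the algorithm.

**Lemma 3.** *For $n\ge3$, there is a $C^\infty$ function $q:\mathbb R^n\to\mathbb R$ with bounded Hessian that satisfies the PL inequality and has the origin as its only stationary point, such that $\nabla q(z)=-z$ on the circle $\Gamma:=\{(\cos\theta,\sin\theta,0,\dots,0)\}$.*

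*Proof.* Use polar coordinates $(\varrho,\theta)$ for $(z_1,z_2)$. Let $\vartheta$ be a smooth function equal to $\pi$ near $0$ and to $0$ on $[1/4,\infty)$. Define $\Phi$ by rotating the pair $(\varrho-1,z_3)$ through the angle $\vartheta(\operatorname{dist}(z,\Gamma)^2)$, keeping $\theta,z_4,\dots,z_n$ fixed.

The distance to $\Gamma$ is preserved, so the opposite rotation inverts $\Phi$. Thus $\Phi$ is a diffeomorphism that fixes the origin and equals the identity outside a compact set.

Put $q:=\frac12\|\Phi\|^2$. Its Hessian is bounded, and $\|\nabla q\|=\|D\Phi^T\Phi\|\ge c\|\Phi\|$ for some $c>0$. This gives the PL inequality and the unique stationary point. Near $\Gamma$,
$$q=\tfrac12\big((2-\varrho)^2+z_3^2+\dots+z_n^2\big),$$
which gives the last claim. ∎

For $\eta>0$, consider three problems in which all unlisted objectives are zero:

- (P1) $f_1=\frac\eta2\|z-\mathbf 1\|^2$.
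- (P2) $f_1=-\frac\eta2\|z\|^2$ and $f_2=\eta\|z\|^2$.
- (P3) $f_1=\eta q$.

The sums in (P1) and (P2) are strongly convex quadratics. The sum in (P3) satisfies the PL inequality.

**Theorem 4.** *Let $n\ge3$ and $N\ge2$. Suppose that a linear network algorithm is well posed at level $2\eta$ and solves (P1) and (P2) for every common delay $T\ge0$. Then there are $\omega\ne0$ and a common delay $T>0$ for which, on (P3), it has a periodic solution with*
$$x_1(t)=(\cos\omega t,\ \sin\omega t,\ 0,\dots,0).$$

*Proof.* Following the classical analysis of delay-independent stability [18], we treat $s$ and $\zeta$ as separate variables. Let $M_\pm$ be the matrices $M$ for $\kappa=(\pm\eta,0,\dots,0)$, and let $P_\pm:=\det M_\pm$.

**Step 1: Disconnected agents have no growing modes.** For the curvatures $\kappa$ of (P1) or (P2),
$$
\Delta(s,e^{-sT};\kappa)\ne0\quad\text{for }\operatorname{Re}s\ge0,\ s\ne0,\ T\ge0. \tag{13}
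$$
Otherwise, adding the real or imaginary part of a mode to a solution would destroy convergence.

Let $T\to\infty$. By Hurwitz's theorem, the nonzero polynomial $\Delta(\cdot,0;\kappa)$ has no root with $\operatorname{Re}s>0$. At $\zeta=0$ the agents are decoupled, so this polynomial is a product of one factor per agent, and the $i$th factor depends only on $\kappa_i$.

In $P_-(\cdot,0)$, the factor of agent 1 occurs in (P2), and all other factors occur in (P1). Hence neither $P_+(\cdot,0)$ nor $P_-(\cdot,0)$ has a root with $\operatorname{Re}s>0$.

**Step 2: Exactness forces a growing mode.** In (P1), let $G(s,\zeta)$ be the transfer function from an additive perturbation of $\nabla f_1$ to $x_1$. The matrix $M_-$ results from $M_+$ by feeding back $-2\eta x_1$ through this input. The determinant formula for a rank-one update gives
$$
P_-/P_+=1+2\eta G.
$$

With $T=0$ and zero initial state, the constant input $-\eta$ drives $x_1$ to $1$, because (P1) is solved. The final value theorem gives $G(s,1)\to-1/\eta$ as $s\downarrow0$. So $P_-/P_+$ is negative at $(s_0,1)$ for some small $s_0>0$.

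At $\zeta=0$, the leading coefficients of $P_+$ and $P_-$ have the same sign, since $\Delta_\infty(0;\kappa)$ does not vanish for $|\kappa_1|\le\eta$. By Step 1, $P_-/P_+$ is then positive at $(s_0,0)$. Also, $P_+(s_0,\zeta)\ne0$ for $\zeta\in[0,1]$, by (13) and Step 1. The intermediate value theorem yields
$$P_-(s_0,\zeta_0)=0\quad\text{for some }\zeta_0\in(0,1).$$

**Step 3: There is a purely oscillatory mode.** Write $P_-=s^kF$ with $k$ maximal, so that $F(0,\cdot)\not\equiv0$. By well-posedness, the roots of $F(\cdot,\zeta)$ are continuous in $\zeta$ and bounded on $|\zeta|\le1$.

None of them lies in the open right half-plane at $\zeta=0$, while one does at $\zeta_0$. Hence $F(\mathrm i\omega_1,\zeta_1)=0$ for some real $\omega_1$ and some $|\zeta_1|<1$. We may assume $\omega_1\ne0$. Indeed, if $\omega_1=0$, Hurwitz's theorem and $F(0,\cdot)\not\equiv0$ allow us to perturb $\omega_1$ while keeping a zero in the open unit disk.

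Now move $\omega$ from $\omega_1$ to infinity, away from the origin. Initially $F(\mathrm i\omega,\cdot)$ has a zero in the open unit disk. For large $|\omega|$, it has none in the closed disk. By the argument principle, it has a zero on the unit circle for some $\omega\ne0$. Writing this zero as $e^{-\mathrm i\omega T}$ with $T>0$, we obtain
$$P_-(\mathrm i\omega,e^{-\mathrm i\omega T})=0.$$

**Step 4: The mode solves the nonlinear system.** Let $X\ne0$ be a null vector of $M_-$ at this point. Its $x_1$-entry is nonzero. Otherwise $X$ would also be a null vector of $M_+$, contrary to (13). Normalize this entry to $1$.

Place the real and imaginary parts of $Xe^{\mathrm i\omega t}$ in the first two coordinates, and set the other coordinates to zero. The resulting periodic signal satisfies (12) with $-\eta x_1$ in place of $\nabla f_1(x_1)$, and $x_1(t)$ runs along $\Gamma$. By Lemma 3, $\eta\nabla q(x_1)=-\eta x_1$ there. The signal is therefore a solution for (P3). ∎

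For $L>0$ and $\rho\ge0$, let $\mathcal P(L,\rho)$ be the class of unconstrained problems with twice continuously differentiable $f_i$ such that $\|\nabla^2f_i\|\le L$, $\nabla^2f\succeq-\rho I$, and $f$ has a minimizer.

**Corollary 1.** *Let $n\ge3$ and let Assumption 2 hold. A linear network algorithm that is well posed at some positive level and solves every problem in $\mathcal P(L,\rho)$ for all constant delays exists if and only if $\rho=0$.*

*Proof.* For $\rho=0$, apply Theorem 1 with a single cluster. For $\rho>0$, take $\eta$ so small that the algorithm is well posed at level $2\eta$ and (P1)–(P3) belong to $\mathcal P(L,\rho)$. Theorem 4 shows that it cannot solve all three for all delays. ∎

**Remark 2.** The three problems are fixed in advance, so knowing the PL constant does not help an algorithm covered by Theorem 4. The threshold concerns classes defined by curvature, and particular nonconvex sums, such as those satisfying (9), remain solvable. Theorem 4 does not assert that the periodic orbit is attracting. It also does not cover prescribed initial data, several gradient evaluation points per agent, or nonlinear schemes such as gains that adapt to the delay.

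## V. Application to Target Matching with Congestion

We return to the matching problem considered in [3], with $N$ robots and $N$ targets, and let the robots share corridors. The variable $z_{lk}$ is the fraction of robot $l$ assigned to target $k$, at distance $c_{lk}$. The constraints are
$$z_{lk}\ge0,\qquad \sum_kz_{lk}=1,\qquad \sum_lz_{lk}=1,$$
and each is assigned to one robot.

With $z_l:=\mathrm{col}(z_{l1},\dots,z_{lN})$, robot $l$ places the load $A_lz_l$ on the corridors, where $A_l$ is a nonnegative matrix. It pays for its own load at a price equal to the total load:
$$
f_l(z)=\sum_kc_{lk}z_{lk}+(A_lz_l)^T\sum_jA_jz_j.
$$

If robots $l$ and $j\ne l$ can use a common corridor, the Hessian of $f_l$ has a nonzero $(l,j)$ block and a zero $(j,j)$ block. It is therefore indefinite, and the results of [1], [3] do not apply.

With $A:=[A_1,\dots,A_N]$, the total cost is $\sum_{l,k}c_{lk}z_{lk}+\|Az\|^2$, which is convex. The feasible set is a nonempty polytope, so Assumption 1 holds with $L=2\|A\|^2$. By Theorem 1, the robots agree on an optimal fractional matching under any constant delays.

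If each robot adds $\frac m2\|z\|^2$ to its objective, Theorem 2 applies with $L=2\|A\|^2+m$. The regularized problem is then solved without a root or a tree.

## VI. Conclusion

Exact convergence under all constant delays does not require passive agents. For objectives with bounded Hessians, a convex sum suffices when gradients are relayed along a rooted tree, and a strongly convex sum suffices with local gradients and a large enough gain. For the well-posed linear algorithms (12) in dimension at least three, the lower bound on the curvature of the sum cannot be relaxed below zero, even under the PL inequality. It remains open whether convex sums can be handled with fixed gains, no root, and a message size independent of the network.
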